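# Server Memory Sets the Price of Byzantine Robustness in Federated Learning with Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed momentum aggregation tolerates Byzantine clients under partial participation by caching one vector per client. Its round complexity contains a term, proportional to the Byzantine ratio $\delta$, that does not shrink as clients are added. We show that this term is governed by the server's memory. Suppose that each of $n$ clients participates with probability $p$ and that the server keeps $M$ bits between rounds. For small $\epsilon$, and $M$ slightly above the model dimension or larger, the optimal number of rounds for finding an $\epsilon$-stationary point is

$$\tilde\Theta\Big(\frac{LF^0\sigma^2}{p\,\epsilon^4}\Big(\frac1n+\frac{\delta}{M}\Big)\Big).$$

The lower bound holds for every randomized server, even when the honest clients are identical and the attackers never communicate. The upper bound is attained by *audited aggregation*, which stores no per-client vectors. Linear speedup therefore costs one bit of memory per Byzantine client, up to logarithmic factors.

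## 1 Introduction

In federated learning (FL) with partial participation, the server hears from a small random set of clients in each round. Byzantine clients may dominate this set. They can also hide a persistent bias inside the gradient noise, so accurate training requires a record of earlier rounds (Karimireddy et al., 2021).

Otsuka et al. (2025) address both difficulties with DeMoA, which applies a robust aggregator to the cached momenta of all $n$ clients. In dimension $d$ this takes $nd$ stored numbers, and they leave the reduction of this cost open. Their bound on the number of rounds contains the dominant term

$$\frac{LF^0\sigma^2}{p\,\epsilon^4}\Big(\frac1n+\delta\Big).\tag{1}$$

Here $L$ is the smoothness constant, $F^0$ the initial gap, and $\sigma^2$ the gradient variance. According to (1), clients beyond the first $1/\delta$ bring no speedup.

We ask how much of the cache is necessary, and what rate a given amount of memory can buy.

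**Contributions.**

- We prove that a server with $M$ bits needs (1) rounds with $\delta$ replaced by $\delta/M$, up to logarithms. We know of no earlier trade-off between server memory and rounds in Byzantine-robust optimization.
- We propose audited aggregation (AudA), which attains this bound for small $\epsilon$. It remains valid when the Byzantine clients join every round.
- With $\tilde O(n+d)$ bits instead of $nd$ numbers, AudA removes $\delta$ from (1) and keeps the optimal error floor $O(\delta\zeta^2)$ under heterogeneity $\zeta$.

## 2 Preliminary

**Notations.** The honest clients form a set $\mathcal G\subseteq[n]$ with $|\mathcal G|\ge(1-\delta)n$, where $1/n\le\delta\le1/4$. The objective is $f=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}f_i$ on $\mathbb R^d$. We write $h_i=\nabla f_i-\nabla f$ for $i\in\mathcal G$, and $h_i=0$ otherwise. The letters $C$ and $c$ denote large and small absolute constants, which may change between occurrences. Tildes hide powers of

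$$\lambda:=\log\Big(\frac{nd}{p}\Big(2+\frac{LF^0+\sigma^2}{\epsilon^2}\Big)\Big).$$

**Assumptions.**

**Assumption 2.1 (Smoothness).** $\nabla f$ is $L$-Lipschitz, and $f(0)-\min f\le F^0$.

**Assumption 2.2 (Bounded variance).** An honest client $i$ queried at $x$ returns a fresh independent random vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Assumption 2.3 (Heterogeneity).** $\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|h_i(x)\|^2\le\zeta^2$ for all $x$.

The next assumption is used only when the server keeps fewer records than there are clients.

**Assumption 2.4 (No extreme honest client).** $\|h_i(x)\|^2\le\zeta^2/\delta$ for all $i$ and $x$.

**Problem Definition.** An *$M$-bit server* holds a state in $\{0,1\}^M$. It knows the round index and the parameters above, and it may toss coins. Each round has three parts.

1. The server broadcasts a point computed from its state.
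2. Each client is sampled independently with probability $p$. Each sampled honest client returns one stochastic gradient, labelled with its identity.
3. The server computes its next state from its current state and these messages.

Computation within a round is unrestricted. After $T$ rounds the server outputs a point $\hat x$ computed from its state. It *reaches accuracy $\epsilon$* if $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $3/4$, for every instance and attack.

The Byzantine set is fixed before training. Its members know the objectives, the algorithm, and all broadcasts and messages so far, including the honest messages of the current round. They do not see the server's state. Each may send one arbitrary vector per round, whether sampled or not.

### 2.1 Background: History as Memory

Clients are stateless in this model. Client-side momentum can be simulated at the server by counting it in $M$. In particular, the update of DeMoA fits the model with $nd$ stored numbers.

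Two error levels are relevant. No method can guarantee $\|\nabla f\|^2$ below order $\delta\zeta^2$ (Karimireddy et al., 2022). Applying a robust aggregator to single gradients, without history, leaves an error of order $\delta(\sigma^2+\zeta^2)$. We study accuracies between these levels.

## 3 Proposed Method

### 3.1 Main Idea: Audited Aggregation

The server forms $s$ buckets of about $1/(4\delta)$ clients each, so most buckets contain no attacker. It then has two ways to estimate a gradient.

- A median over buckets is robust but slow, because each bucket must be accurate by itself.
- A weighted mean over buckets is up to $s$ times faster, but it requires good weights.

AudA moves along the weighted mean. Occasionally, after the messages have arrived, it *audits* the step by computing the slow median at the same point. The median serves as a label for an online regression that learns the weights. About $s$ audits suffice for the whole run. The regression needs only a short random projection of each bucket's vector, so no vector is stored per bucket.

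### 3.2 Algorithm: AudA

Let $k=\lfloor1/(4\delta)\rfloor$, so that $1/(8\delta)\le k\le n$. Each bucket has $k$ slots, and each slot holds a client. The *layout* $A_{ji}$ counts the slots of bucket $j$ that hold client $i$. Appendix A specifies it.

With $\bar\sigma$ as in Theorem 3.2, set

$$J=\Big\lceil\frac{LF^0}{\epsilon^2}\Big\rceil+100s,\qquad b=\Big\lceil\frac{\bar\sigma^2}{p\epsilon^2}\Big(\frac1n+\frac1{sk}\Big)\Big\rceil,\qquad b'=\Big\lceil\frac{\bar\sigma^2}{pk\epsilon^2}\Big\rceil,$$

together with $m=\lceil C\lambda\rceil$ and $\eta=1/(s^2\epsilon)$. For $\mathcal A\subseteq[s]$, let $\mathcal W(\mathcal A)$ be the set of probability vectors supported on $\mathcal A$ with entries at most $2/s$. We write GM for a geometric median and use $0/0=0$.

A *batch of length $b$*, with center $a$, broadcasts the current point for $b$ rounds and defines

$$\hat g_i=a+\frac1{pb}\sum_{g\text{ received from }i}(g-a),\qquad g_j=\frac1k\sum_iA_{ji}\hat g_i.\tag{2}$$

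These vectors are never stored. The server accumulates only the linear functions of them that appear below.

**Algorithm 1 (AudA).** Start with $x_1=0$, active set $\mathcal A=[s]$, weights $w_j=1/s$, and counters $R_j=0$. For $t=1,\dots,J$:

1. **Center.** In each of $m$ windows of $\lceil4/p\rceil$ rounds, broadcast $x_t$ and record the first message of a fresh uniformly random client, or $0$ if it sends none. Let $a_t$ be the GM of these records. It is the center of both batches in this step.
2. **Collect.** Draw $\Pi_t$ uniformly from $\{\pm m^{-1/2}\}^{m\times d}$. Run a batch of length $b$, accumulating $v_t=\sum_jw_jg_j$ and $y_j=\Pi_tg_j$ for $j\in[s]$. Let $\bar y=\mathrm{GM}(y_1,\dots,y_s)$.
3. **Screen.** Add $\|y_j-\bar y\|^2$ to $R_j$ for each $j\in\mathcal A$. Remove from $\mathcal A$ every $j$ with $R_j>C_1Js\epsilon^2$, where $C_1$ is an absolute constant. If any bucket is removed, project $w$ onto $\mathcal W(\mathcal A)$, set $x_{t+1}=x_t$, and *skip* lines 4 and 5.
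4. **Audit, with probability $s/J$.** Run a new batch of length $b'$, with bucket vectors $g_j'$, and let $z_t=\mathrm{GM}(\Pi_tg'_1,\dots,\Pi_tg'_s)$. Replace $w$ by the projection of $w-\eta\gamma$ onto $\mathcal W(\mathcal A)$, where
$$\gamma_j=\mathbf 1\{j\in\mathcal A\}\Big\langle y_j-\bar y,\ \frac{\Pi_tv_t-z_t}{\|\Pi_tv_t-z_t\|}\Big\rangle .$$
5. **Move.** Set $x_{t+1}=x_t-\frac\epsilon L\frac{v_t}{\|v_t\|}$.

The output is a uniformly random one of $x_1,\dots,x_J$, kept by reservoir sampling. If $|\mathcal A|<s/2$, or if more than $100s$ audits are requested, communication stops and the iterate stays fixed.

### 3.3 Theoretical Analysis

#### 3.3.1 Main Result

**Theorem 3.1 (Lower bound).** Suppose that $d\ge C\lambda^2$, $M\ge1$, and $\epsilon^2\le c\lambda^{-8}\min\{LF^0,\delta\sigma^2\}$. Every $M$-bit server that reaches accuracy $\epsilon$ needs

$$T\ge\frac{c}{\lambda^{16}}\cdot\frac{LF^0\sigma^2}{p\,\epsilon^4}\Big(\frac1n+\frac\delta M\Big).$$

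This holds already for $\zeta=0$, against attackers who speak only when sampled and draw independent messages from a fixed law depending on the current broadcast.

**Theorem 3.2 (Upper bound).** Suppose that Assumptions 2.1–2.3 hold, that $\epsilon^2\ge\delta\zeta^2$, and that one of the following applies:

- (i) $s=n$ and $\bar\sigma^2=\sigma^2+\zeta^2+\epsilon^2$;
- (ii) $Cd\lambda\le s\le n$, Assumption 2.4 holds, and $\bar\sigma^2=\sigma^2+\zeta^2/\delta+\epsilon^2$.

Then AudA uses $O((d+s)\lambda^2)$ bits and reaches accuracy $C\epsilon$ with

$$T=O\Big(\frac{LF^0\bar\sigma^2}{p\,\epsilon^4}\Big(\frac1n+\frac\delta s\Big)+\frac{s\delta\bar\sigma^2}{p\,\epsilon^2}+\frac\lambda p\Big(\frac{LF^0}{\epsilon^2}+s\Big)\Big).$$

Theorem 3.2 is proved in Appendix C and Theorem 3.1 in Appendix D.

**Corollary 3.3 (Tight trade-off).** Suppose that $d\ge C\lambda^2$ and $M\ge Cd\lambda^3$. Put $s_0=\min\{M,n\}$, and let

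$$C\delta\zeta^2\le\epsilon^2\le c\lambda^{-8}\min\Big\{\frac{LF^0}{s_0^2},\frac{\delta^2\sigma^2}{s_0}\Big\}.$$

Under Assumptions 2.1–2.4, the optimal round complexity of $M$-bit servers is

$$\tilde\Theta\Big(\frac{LF^0\sigma^2}{p\,\epsilon^4}\Big(\frac1n+\frac\delta M\Big)\Big).$$

Assumption 2.4 can be dropped if $M\ge C(n+d)\lambda^2$.

*Proof.* The lower bound is Theorem 3.1. For the upper bound, run AudA with parameter $\epsilon/C$ and $s=\min\{n,\lfloor cM/\lambda^2\rfloor\}$. The hypotheses give $\bar\sigma=O(\sigma)$, $s^2\le LF^0/\epsilon^2$, and $\epsilon^2\le\delta\sigma^2/s$. Hence the last two terms in Theorem 3.2 are $O(\lambda)$ times the first. ∎

#### 3.3.2 Discussion

**What memory buys.** In the range of Corollary 3.3, doubling the memory halves the bound until $M$ reaches $\delta n$. From there on, the server attains the attack-free rate. The term $\delta$ in (1) corresponds to polylogarithmic memory.

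**Why memory is necessary.** The attackers in Theorem 3.1 make the message of a randomly chosen client independent of the objective. A message is then informative only to the extent that the server already knows whether its sender is honest. An $M$-bit state can carry substantial knowledge of this kind about only $O(M/\delta)$ clients.

**Comparison to prior works.** Shi et al. (2025) prove that (1) is optimal at $p=1$ for methods that see the messages only through a worst-case robust aggregator. AudA lies outside that class. Theorem 3.1 restricts memory alone.

**Attackers who read the server's memory.** The proof of Theorem 3.2 uses secrecy only for $\Pi_t$. With $\Pi_t$ replaced by the identity, the same round bound holds against attackers who see the state, using $O(sd\lambda^2)$ bits. In polylogarithmic dimension the trade-off is therefore tight against them too.

**Scope.** The bounds match in the dominant term, and we do not claim that the lower-order terms of Theorem 3.2 are optimal. The guarantees hold with constant probability. Assumption 2.3 is the case $B=0$ of the $(\zeta,B)$-heterogeneity condition used for DeMoA.

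## 4 Related Work

**Partial participation.** Allouah et al. (2024) and Malinovsky et al. (2024) study robustness under client sampling. DeMoA caches the whole population, as does its successor SWB-DM (Saranraj et al., 2026).

**Use of history.** Alistarh et al. (2018) and Allen-Zhu et al. (2021) obtain a factor $\delta^2$ in place of $\delta$ for identical clients with almost surely bounded noise. They keep a vector per client. Kane et al. (2023) bound the total error of a sequence of robust mean estimates by filtering full histories, and suggest FL as an application.

**Learned weights and audits.** ByGARS (Regatti et al., 2020) learns reputation weights from trusted server data. Gorbunov et al. (2022) use spot checks that recompute gradients on shared data. AudA needs neither kind of data. It uses bucketing (Karimireddy et al., 2022), online gradient descent (Zinkevich, 2003), and random label requests (Cesa-Bianchi et al., 2005).

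**Lower bounds.** Charging progress to the information in a bounded state follows Shamir (2014) and Steinhardt and Duchi (2015). We also use the tensorization of strong data processing inequalities (see Raginsky, 2016).

Hidden directions revealed one at a time, through rare informative gradients, come from Carmon et al. (2020) and Arjevani et al. (2023). Their instances have dimension at least of order $LF^0/\epsilon^2$, so a single iterate already exceeds the memories of interest here. We therefore build a chain in dimension $O(\lambda^2)$. Bubeck and Mikulincer (2020) give earlier low-dimensional bounds for exact gradients.

## 5 Conclusion

Up to logarithms, the dominant Byzantine term in the round complexity is inversely proportional to the server's memory. Linear speedup requires about $\delta n$ bits, and audited aggregation achieves it without a cache of vectors. Two questions remain open: the optimal lower-order terms, and whether attackers who read the server's state force an extra factor of $d$ in memory.

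## References

- Achlioptas. Database-friendly random projections. *JCSS*, 2003.
- Alistarh, Allen-Zhu, Li. Byzantine stochastic gradient descent. *NeurIPS*, 2018.
- Allen-Zhu, Ebrahimian, Li, Alistarh. Byzantine-resilient non-convex stochastic gradient descent. *ICLR*, 2021.
- Allouah et al. Byzantine-robust federated learning: impact of client subsampling and local updates. *ICML*, 2024.
- Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bubeck, Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Cesa-Bianchi, Lugosi, Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Gorbunov, Borzunov, Diskin, Ryabinin. Secure distributed training at scale. *ICML*, 2022.
- Kane, Diakonikolas, Xiao, Liu. Online robust mean estimation. arXiv:2310.15932, 2023.
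- Karimireddy, He, Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- Karimireddy, He, Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- Malinovsky et al. Byzantine robustness and partial participation can be achieved at once. *NeurIPS*, 2024.
- Marcus, Spielman, Srivastava. Interlacing families IV. *SIAM J. Comput.*, 2018.
- Otsuka, Takezawa, Yamada. Delayed momentum aggregation. arXiv:2509.02970, 2025.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory*, 2016.
- Regatti, Chen, Gupta. ByGARS: Byzantine SGD with arbitrary number of attackers. Preprint, 2020.
- Saranraj et al. SWB-DM. arXiv:2609.16099, 2026.
- Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
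- Shi, Peng, Yuan, Wang, Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- Steinhardt, Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Algorithm Details

**Layout in case (i).** Let $A$ be a sum of $k$ permutation matrices of size $n$, with $\|Av\|\le2\sqrt k\|v\|$ for all $v\perp\mathbf 1$. For $k\ge3$, such a matrix exists for every $n$ (Marcus et al., 2018). For $k\le2$, take $kI$. The matrix depends only on $n$ and $k$, so it is not part of the state.

**Layout in case (ii).** Fill the $sk$ slots with $2s$-wise independent uniform elements of $[n]$. A seed of $O(s\lambda^2)$ bits suffices. For each prime factor of $n$, counted with multiplicity, evaluate a random polynomial of degree below $2s$ over the smallest field of that characteristic with at least $sk$ elements. Then project linearly onto the prime field.

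**Finite precision.** The algorithm rounds as follows.

- Messages of norm above $e^{C\lambda}\epsilon$ are discarded.
- Other messages are rounded to $(\epsilon/\sqrt d)\mathbb Z^d$, independently and without bias. This adds variance at most $\epsilon^2$. The center $a_t$ is rounded to the same lattice.
- Increments of $R_j$ are rounded up to multiples of $\epsilon^2$.
- After a projection, each weight is rounded to an adjacent multiple of $1/(sJ)$ so that the sum is preserved. The result stays in $\mathcal W(\mathcal A)$.
- Each move is rounded toward zero onto $\frac{\epsilon}{2L\sqrt d}\mathbb Z^d$.

All iterates thus lie in a fixed set $\mathcal X$ with $\log|\mathcal X|\le d\log(4J\sqrt d+1)=O(d\lambda)$.

The medians $\bar y$ and $z_t$ are recomputed from the stored projections when needed. Apart from the seed, the state consists of $O((d+s)m)$ numbers. Each is a known unit times an integer of magnitude $e^{O(\lambda)}$. The memory is therefore $O((d+s)\lambda^2)$ bits.

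## B Useful Lemmas

**Lemma B.1.** Let $\bar y=\mathrm{GM}(y_1,\dots,y_N)$ and $|\mathcal C|>N/2$. For every $\mu$,

$$\|\bar y-\mu\|\le\frac{2}{2|\mathcal C|-N}\sum_{j\in\mathcal C}\|y_j-\mu\|.$$

*Proof.* We have $\sum_j(\|\bar y-y_j\|-\|\mu-y_j\|)\le0$. A term with $j\in\mathcal C$ is at least $\|\bar y-\mu\|-2\|y_j-\mu\|$. Any other term is at least $-\|\bar y-\mu\|$. ∎

**Lemma B.2 (Achlioptas, 2003).** For fixed $v$ and uniform $\Pi\in\{\pm m^{-1/2}\}^{m\times d}$, we have $\mathbb E\|\Pi v\|^2=\|v\|^2$ and $\Pr(\|\Pi v\|<\|v\|/2)\le e^{-cm}$.

**Lemma B.3 (Pinelis, 1994).** Let $H$ be a sum of independent centered Euclidean vectors, each of norm at most $3$, with total variance at most $1$. Then $\Pr(\|H\|\ge r)\le2e^{-r^2/(2+2r)}$. In particular, $\mathbb E\|H\|^a\le C^aa!$ for integers $a\ge1$.

**Lemma B.4.** Let $\psi$ be convex and $4$-Lipschitz. Suppose that $\|y-y^*\|\ge32$ and $\psi(y)-\psi(y^*)\ge\frac12\|y-y^*\|$. Then $\psi$ has slope at most $-1/4$ in the unit direction from $y$ to $y^*$, throughout the unit ball around $y$.

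*Proof.* By convexity, the slope at $y+e$ is at most $(\psi(y^*+e)-\psi(y+e))/\|y-y^*\|\le-\frac12+\frac8{32}$. ∎

## C Analysis of AudA

### C.1 Layout

Call a bucket *clean* if all its clients are honest, and let $\mathcal C$ be the set of clean buckets. Put $\theta_i(x)=\bar\sigma^2+\|h_i(x)\|^2$.

**Lemma C.1.** With probability at least $0.96$, we have $|\mathcal C|\ge2s/3$ and, at every $x\in\mathcal X$,

$$\sum_j\Big\|\frac1k\sum_iA_{ji}h_i\Big\|\le\frac{Cs\zeta}{\sqrt k}\le Cs\epsilon,\tag{3}$$

$$\sum_i\theta_i\sum_jA_{ji}^2\le Csk\bar\sigma^2,\qquad\sum_i\theta_i\Big(\sum_jA_{ji}\Big)^2\le C\Big(sk+\frac{(sk)^2}n\Big)\bar\sigma^2.\tag{4}$$

*Proof.* **Case (i).** At most $\delta nk\le n/4$ buckets are not clean. Since $\sum_ih_i=0$, the spectral bound gives $\sum_j\|\sum_iA_{ji}h_i\|^2\le4kn\zeta^2$, and Cauchy–Schwarz gives (3). Each column of $A$ has sum $k$ and squared norm at most $k^2/n+4k\le5k$. Together with $\sum_i\theta_i\le2n\bar\sigma^2$, this gives (4).

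**Case (ii).** The number of Byzantine slots has mean and variance at most $s/4$. It exceeds $s/3$ with probability at most $36/s\le0.01$.

Assumption 2.4 gives $\theta_i\le2\bar\sigma^2$. Pairwise independence gives

$$\mathbb E\sum_{i,j}A_{ji}^2\le2sk,\qquad\mathbb E\sum_i\Big(\sum_jA_{ji}\Big)^2\le sk+\frac{(sk)^2}n.$$

By Markov's inequality, (4) holds with probability at least $0.98$.

For (3), assume $\zeta>0$, fix $x$, and put $H_j=(\zeta\sqrt k)^{-1}\sum_iA_{ji}h_i(x)$. Each slot contributes a centered vector of variance at most $1/k$ and norm at most $\sqrt8$.

Expand $(\sum_j\|H_j\|)^s$. In each monomial, bound $\|H_j\|^{a_j}$ by $1+\|H_j\|^{2\lceil a_j/2\rceil}$ whenever $a_j\ge1$. The result is a sum of terms that each depend on at most $2s$ slots. Its expectation is therefore the same as under full independence, and Lemma B.3 gives

$$\mathbb E\Big(\sum_j\|H_j\|\Big)^s\le\sum_{a_1+\dots+a_s=s}\frac{s!}{\prod_ja_j!}\prod_jC^{a_j}a_j!\le(4Cs)^s.$$

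Hence $\sum_j\|H_j\|\le4eCs$ except with probability $e^{-s}$. Since $s\ge Cd\lambda$, the union bound over $\mathcal X$ costs at most $0.01$. ∎

Fix such a layout from now on.

### C.2 Aggregation Error

We first remove two rare events.

**Discarded messages.** On $\mathcal X$, an honest message has second moment $e^{O(\lambda)}\epsilon^2$, and there are $e^{O(\lambda)}$ messages. With a large enough threshold constant, none is discarded with probability at least $0.99$.

**Inaccurate centers.** Given the past, a record in line 1 lies within $5\bar\sigma$ of $\nabla f(x_t)$ with probability at least $\frac34(1-e^{-4})\frac{24}{25}>0.7$. By Hoeffding's inequality, at least $0.6m$ records do so in every step, with probability at least $0.99$. Lemma B.1 and rounding then give $\|a_t-\nabla f(x_t)\|\le51\bar\sigma$.

We analyze an *ideal run*. It keeps all honest messages, replaces any center violating this bound by $\nabla f(x_t)$, and has no cap on audits. It stops as soon as fewer than $s/2$ clean buckets are active.

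Let $w_t$ be the weights at the start of step $t$. Let $u_t$ be the uniform distribution on the clean buckets active at that time, so $u_t\in\mathcal W(\mathcal A)$. Put $\mu_t=\Pi_t\nabla f(x_t)$. For the analysis, generate the clean audit vectors $g_j'$ in every step, whether or not it is audited.

**Lemma C.2.** Conditionally on the past at the start of step $t$,

$$\mathbb E\Big\|\sum_ju_{t,j}y_j-\mu_t\Big\|\le C\epsilon,\qquad\mathbb E\sum_{j\in\mathcal C}\|y_j-\bar y\|^2\le Cs^2\epsilon^2,\qquad\mathbb E\,\Delta_t\le C\epsilon,$$

where $\Delta_t=\frac6s\sum_{j\in\mathcal C}\|\Pi_tg'_j-\mu_t\|$. In an audited step, $\|z_t-\mu_t\|\le\Delta_t$.

*Proof.* Given $a_t$, the honest vectors $\hat g_i$ in (2) are independent of each other and of $\Pi_t$. They have means $\nabla f_i(x_t)$ and variances at most $C\theta_i/(pb)$. Projection by $\Pi_t$ preserves second moments in expectation.

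Since $u_{t,j}\le2/s$, the vector $\sum_ju_{t,j}g_j$ has bias at most $C\epsilon$ by (3). By (4), its variance is at most

$$\frac{C\bar\sigma^2}{pb}\Big(\frac1{sk}+\frac1n\Big)\le C\epsilon^2.$$

This proves the first bound.

Next, (3) and (4) give

$$\mathbb E\sum_{j\in\mathcal C}\|y_j-\mu_t\|^2\le(Cs\epsilon)^2+\frac{Cs\bar\sigma^2}{kpb}\le Cs^2\epsilon^2.$$

Lemma B.1 gives $s\|\bar y-\mu_t\|^2\le36\sum_{j\in\mathcal C}\|y_j-\mu_t\|^2$. This proves the second bound.

For the audit, (3), (4), and Cauchy–Schwarz give $\mathbb E\Delta_t\le C\epsilon+C\bar\sigma/\sqrt{kpb'}\le C\epsilon$. The last claim is Lemma B.1. ∎

At the end of the ideal run, $\mathbb E\sum_{j\in\mathcal C}R_j\le CJs^2\epsilon^2$. An early stop requires the removal of more than $s/6$ clean buckets, each with $R_j>C_1Js\epsilon^2$. Choose $C_1$ so that this has probability at most $0.01$.

### C.3 Error Analysis

Let $I_t$ indicate that step $t$ is reached and not skipped. Put $e_t=v_t-\nabla f(x_t)$.

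**Lemma C.3.** $\mathbb E\sum_tI_t\|\Pi_te_t\|\le CJ\epsilon$.

*Proof.* Consider an audited step. Both $w_t$ and $u_t$ are probability vectors on $\mathcal A$, so

$$\langle\gamma_t,w_t-u_t\rangle\ge\|\Pi_tv_t-z_t\|-\Big\|\sum_ju_{t,j}y_j-z_t\Big\|.$$

It follows that

$$\|\Pi_te_t\|\le\langle\gamma_t,w_t-u_t\rangle+\Big\|\sum_ju_{t,j}y_j-\mu_t\Big\|+2\Delta_t.\tag{5}$$

Track the potential $\|w_t-u_t\|^2$, which starts at most at $4/s$. It changes in three ways.

- An audit changes it by at most $-2\eta\langle\gamma_t,w_t-u_t\rangle+\eta^2\|\gamma_t\|^2$.
- Removing $r$ clean buckets moves $u_t$ by at most $4r/s$ in $\ell_1$. This raises the potential by at most $16r/s^2$, and the ensuing projection cannot raise it. The total increase is at most $8/s$.
- Rounding raises it by at most $4/(sJ)$ per step.

Therefore

$$\sum_{\text{audited }t}\langle\gamma_t,w_t-u_t\rangle\le\frac8{\eta s}+\frac\eta2\sum_{\text{audited }t}W_t,\qquad W_t:=\sum_{j\in\mathcal A}\|y_j-\bar y\|^2.$$

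In a step that is not skipped, every active counter is within its threshold. Hence $\sum_tI_tW_t\le C_1Js^2\epsilon^2$.

The audit coin of step $t$ is independent of $I_t$, $W_t$, $\Delta_t$, and everything collected in line 2. Summing (5) and applying Lemma C.2 gives

$$\frac sJ\,\mathbb E\sum_tI_t\|\Pi_te_t\|\le\frac8{\eta s}+\frac\eta2C_1s^3\epsilon^2+Cs\epsilon\le Cs\epsilon.\qquad∎$$

### C.4 Final Bound

*Proof of Theorem 3.2.* The attackers have no information about $\Pi_t$ during line 2, so $e_t$ is independent of $\Pi_t$. Each of the following events has probability at least $0.99$:

- $\|e_t\|\le2\|\Pi_te_t\|$ for all $t$, by Lemma B.2;
- $\sum_tI_t\|\Pi_te_t\|\le CJ\epsilon$, by Lemma C.3;
- at most $100s$ audits occur.

Add the failure probabilities for the layout, discarded messages, centers, and early stopping. With probability at least $0.9$, the actual run equals the ideal run, completes all $J$ steps, and satisfies $\sum_tI_t\|e_t\|\le CJ\epsilon$.

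We have $\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$. A rounded move has length at most $\epsilon/L$ and rounding error at most $\epsilon/(2L)$. For a step that is not skipped, smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac\epsilon L\Big(\frac12\|\nabla f(x_t)\|-2\|e_t\|\Big)+\frac{\epsilon^2}{2L}.$$

Summing yields $\sum_tI_t\|\nabla f(x_t)\|\le2LF^0/\epsilon+CJ\epsilon\le CJ\epsilon$.

At most $s\le J/100$ steps are skipped. So all but $0.06J$ iterates have gradient norm at most $20C\epsilon$, and the output fails with probability at most $0.16$.

The number of rounds is at most $J(b+m\lceil4/p\rceil)+100sb'$. Since $1/n\le\delta$ and $1/k\le8\delta$, this is the stated bound. ∎

## D Analysis of the Lower Bound

Notation introduced in this appendix is local to it.

### D.1 A Long Chain in Low Dimension

We build a function that forces an algorithm to discover $K=2^\ell-1$ hidden directions in order. It uses only $\ell$ blocks of coordinates, which are reused like the digits of a binary counter.

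A *key* is a unit vector $u\in\mathbb R^m$. Define

$$\beta_u(y)=\langle y,u\rangle-\|y-\langle y,u\rangle u\|.$$

This function is concave and $\sqrt2$-Lipschitz. We also allow a *blank* key, for which $\beta\equiv0$. Put

$$B_l=2000\,\ell^2\,2^l,\qquad D_l=\frac{3l+1}2B_l,\qquad\phi(v)=\operatorname{clip}_{[-100,100]}\Big(\frac{v-1600\ell^2}\ell-100\Big).$$

Thus $\phi=-100$ on $[0,1600\ell^2]$ and $\phi=100$ on $[B_0,\infty)$.

For a list $U$ of $2^l-1$ keys, with $l\le\ell$, define $G_U$ on $(\mathbb R^m)^l$ recursively. For the empty list, $G=0$. Otherwise split $U=(U_0,u,U_1)$ at its middle key, and write $x=(y,z)$ with $y\in\mathbb R^m$. Let

$$\chi(y)=\|y\|+B_l-2\min\{\beta_u(y),B_l\},$$

and set $G_U=\min\{V_1,V_2,V_3\}$, where

$$\begin{aligned}V_1&=\|y\|+B_l+D_l+G_{U_0}(z),\\V_2&=\chi(y)+D_l+G_{U_0}(z)+\phi(G_{U_0}(z)),\\V_3&=10\ell\,\chi(y)+G_{U_1}(z).\end{aligned}$$

The three terms describe solving the first half, moving $y$ to $B_lu$, and solving the second half.

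The function $\chi$ is convex and $4$-Lipschitz, with $\chi\ge\max\{0,\|y\|-B_l\}$. For a nonblank key, write $a=\langle y,u\rangle$ and $r=\|y-au\|$. Then $\chi\ge\max\{B_l-a+2r,\ a-B_l\}\ge\max\{r,|a-B_l|\}$. Consequently

$$\chi(B_lu)=0,\qquad\chi(y)\ge\tfrac12\|y-B_lu\|.\tag{6}$$

**Lemma D.1 (Basic bounds).** Blank keys are allowed. The function $G_U$ is nonnegative and $\Lambda$-Lipschitz, where $\Lambda=110\ell^2$. If $N(x)$ is the sum of the block norms, then $-2B_l\le G_U-N\le3lB_l$. Moreover,

$$V_2-V_1=\phi(G_{U_0}(z))-2\min\{\beta_u(y),B_l\},\tag{7}$$

$$\beta_u(y)\le B_l/4\ \Rightarrow\ V_3>V_1,\qquad\chi(y)\le160\ \Rightarrow\ V_3<V_2.\tag{8}$$

*Proof.* Nonnegativity and (7) are immediate. The Lipschitz constants satisfy $\Lambda_l\le(1+1/\ell)\Lambda_{l-1}+40\ell$, so they are at most $40e\ell^2\le\Lambda$.

By induction, each $V_i-N$ is at least $-B_l-2B_{l-1}=-2B_l$. Also $V_1-N\le B_l+D_l+3(l-1)B_{l-1}=3lB_l$. At level $l-1$, these bounds give $|G_{U_0}-G_{U_1}|\le D_l-B_l$.

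If $\beta_u\le B_l/4$, then $\chi\ge\|y\|+B_l/2$, so $V_3-V_1\ge5\ell B_l-2D_l>0$. If $\chi\le160$, then $V_2-V_3\ge B_l-100-1600\ell>0$. ∎

For a list without blanks, call $(y,z)$ *complete* if $\|y-B_lu\|\le39$ and $z$ is complete for $U_1$. The empty point is complete. Using $V_3$ at every level shows that $G_U\le1600\ell^2$ on the unit ball around a complete point.

**Lemma D.2 (Descent direction).** If $x$ is not complete, there is one unit direction along which $G_U$ has slope at most $-1/4$ throughout the open unit ball around $x$.

*Proof.* We use induction on $l$. It suffices to find a direction that works for every term attaining the minimum on the ball. On this ball, $\beta_u$ differs from $\beta_u(y)$ by less than $2$.

*Suppose that $\beta_u(y)>100$.* By (7), $G_U=\min\{V_2,V_3\}$ on the ball.

- If $\|y-B_lu\|>39$, move $y$ toward $B_lu$ and apply (6) and Lemma B.4.
- Otherwise (8) gives $G_U=V_3$ on the ball. Here $z$ is not complete for $U_1$, so induction applies.

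*Suppose that $\beta_u(y)\le100$.* By (8), $G_U=\min\{V_1,V_2\}$ on the ball. If $z$ is not complete for $U_0$, the inductive direction works for both terms, since $\phi$ is nondecreasing. If $z$ is complete, then $\phi(G_{U_0})=-100$ on the ball, and two cases remain.

- If $\beta_u(y)\ge-47$, then (7) gives $G_U=V_2$ on the ball. Also $\|y-B_lu\|\ge(B_l-100)/2\ge32$. Move $y$ toward $B_lu$.
- If $\beta_u(y)<-47$, then $\|y\|>32$ and $\chi(y)-\chi(0)\ge\|y\|$. Move $y$ toward $0$, and apply Lemma B.4 to both $\|\cdot\|$ and $\chi$. ∎

Let $U^{[j]}$ be $U$ with all keys after the $j$th made blank.

**Lemma D.3 (Locality).** Let $j\ge1$. Suppose that $\beta_{u_i}(y)\le2$ for every $i\ge j$ and every block $y$ of $x$. Then $G_U(x)=G_{U^{[j]}}(x)$.

*Proof.* First, if the last key of a nonempty list has $\beta\le2$ on all blocks, then $G\ge B_0$. Indeed, $V_1,V_2\ge D_l-100\ge B_0$. For $l=1$ we have $V_3\ge B_1-4\ge B_0$, and for $l>1$ we have $V_3\ge G_{U_1}\ge B_0$ by induction.

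Now use induction on $l$, comparing $j$ with the middle index $2^{l-1}$.

- If $j>2^{l-1}$, the two lists have the same $V_1$ and $V_2$. Their terms $V_3$ agree by induction.
- If $j=2^{l-1}$, they have the same $V_1$ and $V_2$, and (8) excludes $V_3$.
- If $j<2^{l-1}$, the first paragraph gives $\phi(G_{U_0})=100$ for both lists. By (7) and (8), both minima equal $V_1$. These agree by induction. ∎

**Smoothing and scaling.** Take $m=\lceil40\lambda\rceil$. Let $\ell$ be the largest integer with $C_2\lambda^72^\ell\le LF^0/\epsilon^2$, for a large absolute constant $C_2$. Under the hypotheses of Theorem 3.1, $\lambda$ exceeds any prescribed constant, $2\le\ell\le2\lambda$, and $d_0:=\ell m\le d$. The remaining $d-d_0$ coordinates are unused.

Let $g_U(x)$ be the average of $G_U$ over the unit ball around $x$ in $\mathbb R^{d_0}$. Then $g_U$ is nonnegative, coercive, and $\Lambda$-Lipschitz, and $g_U(0)\le7000\ell^32^\ell$. The divergence theorem gives $\nabla g_U(x)=d_0\,\mathbb E[G_U(x+e)e]$ for $e$ uniform on the sphere. So $\nabla g_U$ is $d_0\Lambda$-Lipschitz. Define

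$$f_U(x)=\frac{64\epsilon^2d_0\Lambda}L\,g_U\Big(\frac{Lx}{8\epsilon d_0\Lambda}\Big).$$

For large $C_2$, this function satisfies Assumption 2.1, and $\|\nabla f_U\|\le H:=8\epsilon\Lambda$.

Say that $x$ *hits* a key $u$ if some nonzero block $y$ satisfies $\langle y,u\rangle\ge\|y\|/2$. This notion is invariant under positive scaling. A complete point hits $u_K$. A point that does not hit $u$ has $\beta_u\le0$ on every block. Lemmas D.2 and D.3 therefore give:

- **(P1)** If $x$ does not hit $u_K$, then $\|\nabla f_U(x)\|\ge2\epsilon$.
- **(P2)** If $x$ hits none of $u_j,\dots,u_K$, then $\nabla f_U(x)=\nabla f_{U^{[j]}}(x)$.

Draw the keys independently and uniformly from the sphere. By the spherical cap bound, a fixed point hits a given key with probability at most $\ell e^{-m/8}$.

### D.2 The Attack

Put $\alpha=\delta/10$ and $q=(d_0H/\sigma)^2$. Then $q\le C\lambda^8\epsilon^2/\sigma^2\le\alpha/4$.

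Every honest client has objective $f_U$ and answers according to the law $P_x$ given by

$$P_x(0)=1-q,\qquad P_x\Big(\pm\frac{d_0H}qe_a\Big)=\frac q{2d_0}\Big(1\pm\frac{\partial_af_U(x)}H\Big),\quad a\in[d_0].$$

This law has mean $\nabla f_U(x)$ and second moment $\sigma^2$.

The *null law* $P_\circ$ gives mass $q/d_0$ to each of these $2d_0$ nonzero vectors, and mass $1-2q$ to $0$. It depends on neither $x$ nor $U$. A sampled Byzantine client answers according to

$$Q_x=P_x+\frac{P_\circ-P_x}\alpha.$$

This is a probability law, because $P_\circ\ge P_x$ away from $0$ and $Q_x(0)=1-q-q/\alpha\ge0$. It satisfies $(1-\alpha)P_x+\alpha Q_x=P_\circ$.

Let $X_i$ indicate that client $i$ is Byzantine. Let $Y_i$ be its message in a round, or a special symbol if it is not sampled. Write $\bar P_\circ$ for the law of $Y_i$ when messages follow $P_\circ$. We use kl for the binary relative entropy.

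**Lemma D.4 (Information in one round).** For every $x$ and every law $\nu$ of $X\in\{0,1\}^n$,

$$\mathrm{KL}\big(P_Y\,\|\,\bar P_\circ^{\otimes n}\big)\le\frac{2pq}\alpha\,\mathrm{KL}\big(\nu\,\|\,\mathrm{Ber}(\alpha)^{\otimes n}\big).$$

If $X=0$, the left side is at most $2npq$.

*Proof.* Let $\varphi(r)=r\log r-r+1$. Consider one client that is Byzantine with probability $r\alpha$. Its message has law $P_r=P_\circ+(r-1)(P_\circ-P_x)$. With $t_v=1-P_x(v)/P_\circ(v)$,

$$\mathrm{KL}(P_r\|P_\circ)=\sum_vP_\circ(v)\,\varphi\big(1+(r-1)t_v\big).$$

For $v\ne0$ we have $t_v\in[0,1]$, and $\sum_{v\ne0}P_\circ(v)t_v=q$. By convexity, these terms contribute at most $q\varphi(r)$.

Since $\varphi(1+a)\le a^2$, the term $v=0$ contributes at most $2q^2(r-1)^2$. On $(0,1/\alpha]$ we have $\varphi''\ge\alpha$, so $(r-1)^2\le2\varphi(r)/\alpha$. This term is therefore also at most $q\varphi(r)$. Altogether,

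$$\mathrm{KL}(P_r\|P_\circ)\le2q\varphi(r)\le\frac{2q}\alpha\,\mathrm{kl}(r\alpha\|\alpha).$$

Sampling multiplies the divergence by $p$. Taking $r=0$ in the first inequality proves the last claim of the lemma.

For general $\nu$, the chain rule gives

$$\mathrm{KL}\big(P_Y\|\bar P_\circ^{\otimes n}\big)\le\frac{2pq}\alpha\sum_i\mathbb E\,\mathrm{kl}\big(\Pr(X_i=1\mid Y_{<i})\,\big\|\,\alpha\big).$$

Given $X_{<i}$, the variables $Y_{<i}$ and $X_i$ are independent. By convexity, replacing $Y_{<i}$ with $X_{<i}$ can only increase each summand. The resulting sum equals $\mathrm{KL}(\nu\|\mathrm{Ber}(\alpha)^{\otimes n})$. ∎

### D.3 Final Bound

*Proof of Theorem 3.1.* We may assume $T\le e^{2\lambda}$, since otherwise the claim holds. The choice of $m$ then gives

$$(T+1)K\ell\,e^{-m/8}\le0.05.\tag{9}$$

Draw $X\sim\mathrm{Ber}(\alpha)^{\otimes n}$ once, before training. By Markov's inequality, at most $\delta n$ clients are Byzantine with probability at least $0.9$. The server thus succeeds with probability at least $0.675$ in this experiment.

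Let $x_1,\dots,x_T$ be the broadcasts and $x_{T+1}$ the output. Define a progress counter with $j_0=0$. Set $j_t=j_{t-1}+1$ if $j_{t-1}<K$ and $x_t$ hits $u_{j_{t-1}+1}$, and set $j_t=j_{t-1}$ otherwise.

**Step 1: success requires all keys, in order.** Consider a modified experiment in which the laws $P_x$ and $Q_x$ of round $t$ are computed from $U^{[j_t+1]}$.

Fix $t$ and $i$. As long as the counter is at most $i-2$, this experiment has not used $u_i$. So the event that $j_{t-1}\le i-2$ and $x_t$ hits $u_i$ has probability at most $\ell e^{-m/8}$. By (9), no such event occurs with probability at least $0.95$.

In that case, each $x_t$ hits no key with index above $j_t$. By (P2), the modified and actual experiments coincide when driven by the same randomness. By (P1), success then forces $j_{T+1}=K$. Hence, in the actual experiment,

$$\Pr(j_{T+1}=K)\ge0.6.\tag{10}$$

**Step 2: this is unlikely under null messages.** Run the same server with all messages drawn from $P_\circ$. Its points are then independent of the keys. Given these points, the keys are hit independently, each with probability at most $1/e$ by (9). Therefore

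$$\Pr\nolimits_\circ(j_{T+1}=K)\le e^{-K}.\tag{11}$$

**Step 3: bounded memory keeps the two experiments close.** Fix the keys and all the server's coins. Let $Z_t$ consist of $j_t$ and the server's state after round $t$. It takes at most $2^{M+\ell}$ values. Let $Z_t^\circ$ be its counterpart in the null experiment.

In both experiments, $Z_t$ is the same function of $Z_{t-1}$ and the messages $Y^t$ of round $t$. Data processing and the chain rule give

$$\mathrm{KL}(Z_t\|Z_t^\circ)\le\mathrm{KL}(Z_{t-1}\|Z_{t-1}^\circ)+\mathbb E\,\mathrm{KL}\big(P_{Y^t\mid Z_{t-1}}\,\|\,\bar P_\circ^{\otimes n}\big).$$

The value of $Z_{t-1}$ determines $x_t$. Apply Lemma D.4 with $\nu$ equal to the conditional law of $X$ given $Z_{t-1}$. The last term is then at most

$$\frac{2pq}\alpha\,I(X;Z_{t-1})\le\frac{2pq}\alpha(M+\ell).$$

Sum over $t$. The event $j_{T+1}=K$ is determined by $Z_T$. Average over the keys and coins, and use the convexity of kl together with (10) and (11). Since $K\ge3$,

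$$\frac K3\le0.6K-\log2\le\frac{2pq}\alpha(M+\ell)\,T.$$

**Step 4: the attack-free term.** Repeat the argument with $X=0$. The last claim of Lemma D.4 gives $K/3\le2npqT$.

Combining the two bounds,

$$T\ge\frac K{6pq}\max\Big\{\frac1n,\ \frac\alpha{M+\ell}\Big\}.$$

Finally, $K\ge cLF^0/(\lambda^7\epsilon^2)$, $q\le C\lambda^8\epsilon^2/\sigma^2$, and $M+\ell\le3\lambda M$. Substituting these proves the theorem. ∎
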